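\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\X}{{\mathsf{X}}}
\newcommand{\Y}{{\mathsf{Y}}}
\newcommand{\Z}{{\mathsf{Z}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\df}{\mathrm{d}}
\newcommand{\algrule}{\par\medskip\hrule\medskip}

\title{\bf A short proof that the ``out-of-order'' block Gibbs sampler\\
  converges at the block Gibbs rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Jin and Hobert proved that a block Gibbs sampler and its
  ``out-of-order'' version have the same geometric convergence rate,
  although their invariant distributions generally differ.  A short,
  self-contained proof of this theorem is given.  The two transition
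  kernels are written as $AB$ and $BA$, where $A$ and $B$ carry the two
  invariant distributions to one another.  One inequality then yields
  both directions, with no use of marginal chains.  Jin and Hobert's
  total variation bounds are recovered as well.
\end{abstract}

\noindent {\it Key words and phrases.}  Block Gibbs sampler, convergence
rate, geometric ergodicity, kernel factorization, total variation.

\section{Introduction}
\label{sec:intro}

Let $(X,Y,Z)$ have distribution $\Pi$ on $E = \X \times \Y \times \Z$.
Subscripts will indicate marginals of $\Pi$ and fixed versions of its
conditional distributions.  The block Gibbs sampler alternately refreshes
$(X,Y)$ given $Z$, and $Z$ given $(X,Y)$.  When the pair is drawn one
coordinate at a time, the resulting Markov chain, $\tilde{\Gamma}$, moves
from $(x,y,z)$ to $(x',y',z')$ as follows.

\algrule
\noindent One transition of the block Gibbs sampler:
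\begin{enumerate}
\item $x' \sim \Pi_{X|Z}(\cdot|z)$.
\item $y' \sim \Pi_{Y|XZ}(\cdot|x',z)$.
\item $z' \sim \Pi_{Z|XY}(\cdot|x',y')$.
\end{enumerate}
\algrule

\noindent Postponing the first draw until the end produces a different
chain, $\Gamma^*$.

\algrule
\noindent One transition of the out-of-order block Gibbs sampler:
\begin{enumerate}
\item $y' \sim \Pi_{Y|XZ}(\cdot|x,z)$.
\item $z' \sim \Pi_{Z|XY}(\cdot|x,y')$.
\item $x' \sim \Pi_{X|Z}(\cdot|z')$.
\end{enumerate}
\algrule

\citet{yang:rose:2019} studied a chain of the second kind for a random
effects model.  \citet{jin:hobe:2021} pointed out that the invariant
distribution of $\Gamma^*$ is
\[
\Pi^*(\df x,\df y,\df z) = \Pi_{X|Z}(\df x|z) \, \Pi_{YZ}(\df y,\df z) \;,
\]
which need not equal $\Pi$.  They went on to bound the distance to
stationarity of each chain (their Proposition~3) and to prove their main
theorem (their Proposition~4): if either chain is geometrically ergodic,
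then so is the other, with the same rate.  Their proof of the theorem,
the only one known to us, compares $\Gamma^*$ with the $Z$-marginal of
$\tilde{\Gamma}$ in one direction, and with the $(X,Y)$-marginal in the
other.  Each comparison requires its own calculation with iterated
integrals.  To return to $\tilde{\Gamma}$, they invoke the fact that a
two-block Gibbs sampler shares its rate with its marginal chains
\citep{robe:rose:2001,diac:khar:salo:2008}.

The proof given here rests on the identity $(AB)^n = A(BA)^{n-1}B$ and on
the fact that Markov kernels contract total variation.  This combination
is not new.  It underlies the results on marginal chains just cited, and
the closest general statement we know is Lemma~8(a) of \citet{hase:2026}.
Together with the de-initialization theorem of \citet{robe:rose:2001},
that lemma gives
\[
\norm{\mu (AB)^n - \nu (AB)^n} \le
\norm{\mu A (BA)^{n-1} - \nu A (BA)^{n-1}}
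\]
for Markov kernels $A,B$ and probability measures $\mu,\nu$ on Polish
spaces.  Two further ideas come from \citet{jin:hobe:2021} themselves.
They remark that $\Gamma^*$ is $\tilde{\Gamma}$ with its $X$-coordinate
shifted in time, and they obtain new bounding functions by averaging old
ones against a conditional distribution.  Reordering is also the subject
of the solidarity principles of \citet{chle:latu:mias:2025} and
\citet{mak:hobe:2026}.  Those concern the existence of an $L^2$ spectral
gap when every step preserves $\Pi$, which the draw from $\Pi_{X|Z}$
generally does not.

The contribution of this note is to apply the factorization to
$\tilde{\Gamma}$ and $\Gamma^*$ directly, on the full state space, by
cutting the sweep \textit{inside} the block.  The two chains then play
symmetric roles.  The marginal chains, the imported result on their
rates, and the separate treatment of the two directions all drop out, and
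the theorem reduces to the single inequality \eqref{eq:key} below.  None
of the results cited above is used in our proofs.

\section{Main Results}
\label{sec:main}

We first fix notation.  All functions are measurable.  For a Markov
transition kernel (Mtk) $Q$, a probability measure $\mu$ and a function
$f \ge 0$, write $\mu f = \int f \, \df\mu$,
$Qf(u) = \int Q(u,\df v) f(v)$ and $\mu Q = \int \mu(\df u) Q(u,\cdot)$.
In a product of Mtks, the leftmost step is performed first.  Total
variation distance is
\[
\norm{\mu - \nu} = \sup_{0 \le f \le 1} |\mu f - \nu f| \;.
\]
Given a Mtk $P$ on $E$ with invariant distribution $\pi$, call
$\rho \in [0,1]$ \textit{admissible} for $P$ if some
$M: E \to [0,\infty]$ with $\pi M < \infty$ satisfies
\begin{equation}
  \label{eq:ge}
  \norm{P^n(u,\cdot) - \pi} \le M(u) \rho^n
  \qquad \text{for all } u \in E, \ n \ge 1 \;.
\end{equation}
As in \citet{jin:hobe:2021}, the \textit{geometric convergence rate} is
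the infimum of the admissible values, and the chain is \textit{geometrically
ergodic} when this rate is less than one.  If $0$ is admissible then so is
every $\rho \in (0,1]$, so the infimum may be taken over positive values.

We list coordinates in the order $(x,y,z)$ for every chain.  Let $G_X$,
$G_Y$ and $G_Z$ be the Mtks on $E$ that redraw the indicated coordinate
from $\Pi_{X|Z}$, $\Pi_{Y|XZ}$ and $\Pi_{Z|XY}$, respectively, and keep
the other two.  Then
\[
\Pi G_X = \Pi^* \;, \qquad \Pi^* G_Y = \Pi \;, \qquad \Pi G_Z = \Pi \;.
\]
The first equality is the definition of $\Pi^*$.  The second holds because
$\Pi^*$ has $(X,Z)$-marginal $\Pi_{XZ}$ and $\Pi = \Pi_{Y|XZ} \Pi_{XZ}$,
and the third because $\Pi = \Pi_{Z|XY} \Pi_{XY}$.  Put $A = G_X$ and
$B = G_Y G_Z$.  The Mtks $K$ of $\tilde{\Gamma}$ and $K^*$ of $\Gamma^*$
thus satisfy
\begin{equation}
  \label{eq:AB}
  K = AB \;, \qquad K^* = BA \;, \qquad
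  \Pi A = \Pi^* \;, \qquad \Pi^* B = \Pi \;.
\end{equation}
In particular, $\Pi K = \Pi$ and $\Pi^* K^* = \Pi^*$.

The main theorem, Proposition~\ref{prop:second}, needs nothing beyond
\eqref{eq:AB}.  Before proving it, we recover the total variation bounds,
whose statement involves three more Mtks.  Let $K^\dagger = G_Z G_X G_Y$.
For $u = (x,y,z)$, the measure $K(u,\cdot)$ depends only on $z$, and we
denote its $Z$-marginal by $K_Z(z,\cdot)$.  Likewise, $K^\dagger(u,\cdot)$
depends only on $(x,y)$, and we denote its $(X,Y)$-marginal by
$K_{XY}((x,y),\cdot)$.  These are the Mtks of the usual marginal chains.
By induction on $n$, every probability measure $\mu$ on $E$ satisfies
\begin{equation}
  \label{eq:marg}
  (\mu K^n)_Z = \mu_Z K_Z^n \;, \qquad
  (\mu K^{\dagger n})_{XY} = \mu_{XY} K_{XY}^n \;.
\end{equation}

\begin{proposition}[Jin and Hobert]
  \label{prop:first}
  Let $u = (x,y,z) \in E$.  Define
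  $\nu_z = \Pi_{X|Z}(\cdot|z) \otimes \delta_z$ on $\X \times \Z$ and
  $\nu_{(x,z)} = \delta_x \otimes \Pi_{Y|XZ}(\cdot|x,z)$ on
  $\X \times \Y$.  Let $\bar{\nu}_z$ and $\bar{\nu}_{(x,z)}$ be any
  probability measures on $E$ with these respective marginals.  For
  $n \ge 2$,
  \begin{equation}
    \label{eq:tv1}
    \norm{K^n(u,\cdot) - \Pi} \le \norm{K_Z^{n-1}(z,\cdot) - \Pi_Z}
    \le \norm{\bar{\nu}_z K^{*(n-2)} - \Pi^*} \;,
  \end{equation}
  and, for $n \ge 1$,
  \begin{equation}
    \label{eq:tv2}
    \norm{K^{*n}(u,\cdot) - \Pi^*}
    \le \norm{\nu_{(x,z)} K_{XY}^{n-1} - \Pi_{XY}}
    \le \norm{\bar{\nu}_{(x,z)} K^{\dagger(n-1)} - \Pi} \;.
  \end{equation}
\end{proposition}

\begin{proof}
Every Mtk $Q$ contracts total variation, since $0 \le f \le 1$ implies
$0 \le Qf \le 1$.  Suppose that $Q(v,\cdot)$ depends on $v$ only through
a set $I$ of coordinates.  Applying contraction to $Q$, viewed as a kernel
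from those coordinates, and then to the projection onto them, we get
\begin{equation}
  \label{eq:contr}
  \norm{\mu Q - \Pi Q} \le \norm{\mu_I - \Pi_I} \le \norm{\mu - \Pi} \;.
\end{equation}

For \eqref{eq:tv1}, take $Q = K$, $I = \{Z\}$ and
$\mu = K^{n-1}(u,\cdot)$.  By \eqref{eq:marg}, the first two terms of
\eqref{eq:contr} are those of \eqref{eq:tv1}.  Since $B$ ignores the
current $Y$-coordinate, $\bar{\nu}_z B = K(u,\cdot)$.  Hence
$\mu - \Pi = (\bar{\nu}_z K^{*(n-2)} - \Pi^*)B$ by \eqref{eq:AB}, and
contraction bounds the third term as required.

For \eqref{eq:tv2}, take $Q = G_Z G_X$, $I = \{X,Y\}$ and
$\mu = \bar{\nu}_{(x,z)} K^{\dagger(n-1)}$.  We have
$\bar{\nu}_{(x,z)} Q = K^*(u,\cdot)$ and $K^\dagger Q = Q K^*$, so
$\mu Q = K^{*n}(u,\cdot)$.  Also $\Pi Q = \Pi^*$.  In view of
\eqref{eq:marg}, \eqref{eq:contr} is now exactly \eqref{eq:tv2}.
\end{proof}

We turn to the main theorem.  Its proof does not use
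Proposition~\ref{prop:first}.

\begin{proposition}[Jin and Hobert]
  \label{prop:second}
  The same values of $\rho \in (0,1]$ are admissible for $K$ and for
  $K^*$.  Consequently, $\tilde{\Gamma}$ and $\Gamma^*$ have equal
  geometric convergence rates, and one is geometrically ergodic exactly
  when the other is.
\end{proposition}

\begin{proof}
Let $\rho > 0$ be admissible for $K^*$, with bounding function $M$.
Replacing $M$ by $M+1$ makes \eqref{eq:ge} valid for $n = 0$ as well.
Let $n \ge 1$ and $0 \le f \le 1$, and put $g = Bf$, so that
$0 \le g \le 1$.  By \eqref{eq:AB}, $K^n f = A K^{*(n-1)} g$ and
$\Pi f = \Pi^* g$.  Therefore, for every $u \in E$,
\begin{equation}
  \label{eq:key}
  \big| K^n f(u) - \Pi f \big|
  = \bigg| \int_E A(u,\df v) \big[ K^{*(n-1)} g(v) - \Pi^* g \big] \bigg|
  \le (AM)(u) \, \rho^{n-1} \;.
\end{equation}
Take the supremum over $f$.  Since $\Pi(AM) = \Pi^* M < \infty$, the value
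$\rho$ is admissible for $K$, with bounding function $AM/\rho$.  The
converse follows because \eqref{eq:AB} is unchanged when $(K,\Pi,A)$ and
$(K^*,\Pi^*,B)$ are interchanged.
\end{proof}

\begin{remark}
  \citet{jin:hobe:2021} assume throughout that the chains are irreducible,
  aperiodic and positive Harris recurrent, and that the $\sigma$-algebra
  is countably generated.  None of this is used above.  In particular,
  working with a fixed $f$ in \eqref{eq:key} avoids any question about the
  measurability of $v \mapsto \norm{K^{*n}(v,\cdot) - \Pi^*}$.
\end{remark}

\begin{remark}
  The proof of Proposition~\ref{prop:second} applies to any two chains
  related as in \eqref{eq:AB}, even on different spaces.  It therefore
  also gives the fact that the original proof imports, namely that $K$,
  $K^\dagger$, $K_Z$ and $K_{XY}$ have a common rate.  For $K$ and
  $K^\dagger$, take $A = G_X G_Y$ and $B = G_Z$.  For $K$ and $K_Z$, let
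  $A$ be the projection onto $\Z$, and let $B$ be $K$ viewed as a kernel
  from $\Z$ to $E$.  For $K^\dagger$ and $K_{XY}$, do the same with
  $K^\dagger$ and $\X \times \Y$.
\end{remark}

\end{document}
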